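# Short Paths Between Constrained Hierarchical Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian hierarchical clustering can be made to respect a user's triplet constraints by forbidding every subtree-prune and regraft (SPR) move that violates one. The resulting Markov chain is known to be irreducible, but the known arguments give no bound better than quadratic on the number of moves between two trees. We show that the worst-case diameter on $n$ points is $\Theta(n\log n)$: it lies between $\frac15 n\log_2 n-n$ and $\frac23 n\log_2 n$. Our paths are built without knowledge of the constraints, and they never undo a triplet of the target. We also determine, up to a constant factor, the worst-case cost of reaching each individual target tree.

## 1 Introduction

A data set can usually be arranged into many plausible hierarchies. One way for a user to choose among them is to supply *triplets* $(\{a,b\},c)$, each demanding a cluster that contains $a$ and $b$ but not $c$. A set $C$ of triplets leaves a family of permitted trees, which a learning algorithm must then explore.

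Vikram and Dasgupta (2016) explore this family with *constrained-SPR moves*. Such a move detaches a subtree and reattaches it anywhere that keeps $C$ satisfied. Their main theoretical result is that the moves connect all binary trees satisfying $C$, so that their sampler is irreducible.

How many moves does this take? Without constraints, fewer than $n$ suffice on $n$ points. With constraints, a direct count of the moves in the irreducibility proof gives $O(n^2)$. We show that the true order lies strictly between the two.

Let $d_C(T,T^*)$ be the least number of SPR moves leading from $T$ to $T^*$ through trees that satisfy $C$. For a given pair of trees, this is largest when $C$ consists of all the triplets they share. We write $d(T,T^*)$ for that largest value. The *weight* of a tree is
$$W(T^*)=\sum_V\min\{|V_0|,|V_1|\},$$
where $V$ ranges over its non-singleton clusters and $V_0,V_1$ are the children of $V$. The weight is $n-1$ for a caterpillar and $\frac12 n\log n$ for a complete binary tree. All logarithms are to base 2.

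**Theorem 1.** *Consider rooted binary trees on $n\ge2$ points.*

*(a) Any tree $T$ can be turned into any tree $T^*$ by at most*
$$\min\Big\{2W(T^*)-(n-1),\ \tfrac23\, n\log n\Big\}$$
*SPR moves, none of which destroys a triplet of $T^*$. This one path therefore respects every set $C$ that both trees satisfy.*

*(b) There are trees $T,T^*$ with $d(T,T^*)\ge\frac15 n\log n-n$.*

*(c) If $n$ exceeds an absolute constant, then for every $T^*$, a uniformly random $T$ satisfies $\mathbb E\,d(T,T^*)\ge W(T^*)/26$.*

By (a) and (b), the largest diameter of a constrained-SPR state space is $\Theta(n\log n)$. By (a) and (c), every target has $\max_T d(T,T^*)=\Theta(W(T^*))$.

#### The path

How should one move toward $T^*$? We create its splits from the top down, each time moving only the points on the smaller side. Carried out in the right order, these moves never damage a triplet that is already correct.

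#### The obstruction

Why are there no shortcuts? A single SPR move can carry a large subtree a long way, changing many clusters and triplets at once. We identify certain pairs of clusters, called *grids*, that must be rearranged along any path. Our main lemma says that a constrained move makes progress on at most three grids, however far it reaches.

### 1.1 Other related work

In phylogenetics, connectivity was known earlier and in a stronger form. Bordewich (2003) proved that the trees satisfying $C$ are connected by nearest-neighbor interchanges (NNI), the special SPR moves $((A,B),D)\to(A,(B,D))$; see also Sanderson et al. (2011). Mark et al. (2016) gave a polynomial-time procedure for finding such a path. Constrained NNI paths need quadratic length in the worst case (Section 2.2), so these results cannot give Theorem 1(a). We know of no earlier subquadratic upper bound or superlinear lower bound for constrained SPR moves.

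Without constraints, the rooted SPR diameter is $n-\Theta(\sqrt n)$ (Atkins and McDiarmid, 2019). Arslan et al. (2017) navigate toward a target tree in $O(n^2)$ NNI moves.

Our upper bound adapts the grouping step of Vikram and Dasgupta, and combines it with the standard device of charging work to the smaller side of a split. The example in Theorem 1(b) is the bit-reversal permutation. It was used for lower bounds on binary search trees by Wilber (1989), and on tree associahedra by Cardinal et al. (2018). Their arguments count alternations, whereas ours counts grids.

## 2 Constrained hierarchies

All trees are rooted and binary, with unordered children and leaves labeled by a set $X$ of $n$ points. We identify each node with its *cluster*, the set of leaves below it. Two clusters of one tree are either nested or disjoint.

For nonempty $Y\subseteq X$, let $[Y]_S$ be the smallest cluster of the tree $S$ containing $Y$. The restriction $S|_Y$ is the tree whose clusters are the nonempty intersections of $Y$ with clusters of $S$.

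### 2.1 Triplets

We abbreviate $(\{a,b\},c)$ to $ab|c$, and write $\Delta(S)$ for the set of triplets that $S$ satisfies. The lower bound uses the constraints only through the following fact.

**Lemma 2.** *Suppose $S$ satisfies $\Delta(T)\cap\Delta(T^*)$. If a cluster $U$ of $T$ meets a cluster $V$ of $T^*$, then $[U\cap V]_S\subseteq U\cup V$.*

*Proof.* This is clear if $|U\cap V|=1$. Otherwise choose $a,b\in U\cap V$ in different children of $[U\cap V]_S$. For any $c\notin U\cup V$, both $T$ and $T^*$ satisfy $ab|c$. Hence $S$ does too, and $c\notin[\{a,b\}]_S=[U\cap V]_S$. ∎

### 2.2 The subtree-prune and regraft move

An SPR move on $S$ prunes the subtree on a cluster $P\ne X$, leaving $R=S|_{X\setminus P}$. It then regrafts that subtree just above some node of $R$, possibly the root. Triplets with no point in $P$ are unaffected.

If $P$ is attached just above the cluster $G$ of $R$, the clusters of the whole tree are
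$$
\begin{aligned}
&\text{the clusters of } S|_P;\\
&J\cup P,\ \text{ for clusters } J \text{ of } R \text{ that contain } G;\\
&J,\ \text{ for clusters } J \text{ of } R \text{ that do not strictly contain } G.
\end{aligned}\tag{1}
$$

An SPR move performed within the subtree on a cluster $K$ is also an SPR move of the whole tree. It keeps $K$ as a cluster and affects no triplet with a point outside $K$.

Long-range moves are essential for Theorem 1(a). Let $T$ be the caterpillar with leaves $r,z_1,\dots,z_p,w_1,\dots,w_p$ from the bottom up, and let $T^*$ have the order $r,w_1,\dots,w_p,z_1,\dots,z_p$. Both satisfy $rz_i|z_j$ and $rw_i|w_j$ for $i<j$. Under these constraints, a cluster avoiding $r$ holds at most one $z_i$ and one $w_j$. An NNI move changes only triples with one point in each of its three clusters $A,B,D$, so it changes at most two of the triples $\{r,z_i,w_j\}$. All $p^2$ of them must change, which takes at least $(n-1)^2/8$ NNI moves.

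## 3 Finding a short path

### 3.1 Separating two groups

We begin with the task of creating a single split. Let the leaves of $S$ be divided into two groups, $A$ and $B$. A move is *safe* if it preserves $S|_A$ and $S|_B$, and destroys no triplet $aa'|b$ or $bb'|a$ with $a,a'\in A$ and $b,b'\in B$. A move that is safe within a subtree is safe in the whole tree.

The subtree on a cluster $K$ is

- *mixed* if $K$ meets both groups;
- *gathered* if $A\cap K$ is a cluster;
- *separated* if it is gathered and $B\cap K$ is a cluster or is empty.

Let the root have children $K_1,K_2$, and put $A_i=A\cap K_i$ and $B_i=B\cap K_i$. We use two kinds of move.

1. **Lift.** If $K_1$ is gathered, prune $A_1$ and regraft it above the root.
2. **Join.** If $K_1$ is gathered and $K_2$ is separated, prune $A_1$ and regraft it above $A_2$.

**Lemma 3.** *Lifts and joins are safe.*

*Proof.* Neither move changes $S|_B$, $S|_{A_1}$ or $S|_{A_2}$. If $A_2\neq\emptyset$, the top split of $S|_A$ is $(A_1,A_2)$ both before and after. So $S|_A$ is preserved. It remains to check triplets $aa'|b$ and $bb'|a$ with $a\in A_1$.

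After a lift, all of these hold except for $aa'|b$ with $a'\in A_2$, and those did not hold before.

After a join, $A$ is a cluster, so every $aa'|b$ holds. If $bb'|a$ held before, then $b$ and $b'$ lie in the same $B_i$. That $B_i$ is a cluster after the join, so the triplet still holds. ∎

The moves combine in three ways.

- A join leaves the tree gathered. If $K_2\subseteq A$, it leaves the tree separated.
- If both children are gathered, two moves separate the tree. After a lift, one child is $A_1$ and the other is gathered, so a join with the children's roles exchanged finishes.
- A mixed, gathered tree is separated by one lift.

**Lemma 4.** *A mixed tree can be separated by at most $\min\{2|A|-1,\ |A|+|B|/3\}$ safe moves.*

*Proof.* For the first bound, we show by induction that any tree with $A\neq\emptyset$ can be gathered in at most $2|A|-2$ moves. A single leaf needs none. If only one child meets $A$, gather that child. Otherwise gather both, then lift and join, for a total of at most
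$$(2|A_1|-2)+(2|A_2|-2)+2=2|A|-2.$$
One more lift separates the tree.

For the second bound, put $\phi=|A|+|B|/3$, and define $\phi_1,\phi_2$ likewise for the children. We show by induction that every mixed tree can be

> (I) separated in at most $\phi-\frac43$ moves, or (II) gathered in at most $\phi-\frac53$ moves.

In either case it can be gathered in at most $\phi-\frac43$ moves. Up to exchanging the children, there are five cases.

1. Neither child is mixed. The tree is already separated and $\phi\ge\frac43$, so (I) holds.
2. $K_1$ is mixed and $K_2\subseteq B$. Gather $K_1$. This costs at most $\phi_1-\frac43\le\phi-\frac53$, giving (II).
3. $K_1$ is mixed and $K_2\subseteq A$. Gather $K_1$ and join. This costs at most $\phi_1-\frac43+1\le\phi-\frac43$, giving (I).
4. Both are mixed and $K_2$ satisfies (I). Separate $K_2$, gather $K_1$ and join. This costs at most $\phi-\frac83+1$, giving (II).
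5. Both are mixed and both satisfy (II). Gather both, lift and join. This costs at most $\phi-\frac{10}3+2$, giving (I).

A final lift, if needed, separates the tree in fewer than $\phi$ moves overall. ∎

### 3.2 Reaching the target

*Proof of Theorem 1(a).* Visit the non-singleton clusters $V$ of $T^*$ from the top down. When $V$ is visited, it is already a cluster of the current tree. Let $A,B$ be its children in $T^*$, with $|A|\le|B|$, and apply Lemma 4 within the subtree on $V$. This makes $A$ and $B$ clusters, and later moves preserve them. The process therefore ends at $T^*$.

Consider a triplet of $T^*$ that holds just before one of these moves. If it has a point outside $V$, it is unaffected. Otherwise it lies within $A$, lies within $B$, or has the form $aa'|b$ or $bb'|a$. A safe move preserves it in each case.

Summing $2|A|-1$ over the $n-1$ clusters gives the bound $2W(T^*)-(n-1)$. For the other bound, let $p=|A|/|V|\le\frac12$ and let $h$ be the binary entropy function. Then
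$$\min\Big\{2p,\ p+\frac{1-p}3\Big\}\le\frac23\,h(p).$$
Indeed, the left side is linear on $[0,\frac14]$ and on $[\frac14,\frac12]$, the right side is concave, and the inequality holds at $p=0,\frac14,\frac12$, since $h(\frac14)>\frac34$. So the cost at $V$ is at most
$$\tfrac23|V|\,h(p)=\tfrac23\big(|V|\log|V|-|A|\log|A|-|B|\log|B|\big).$$
These terms telescope to $\frac23n\log n$. ∎

Early in an interactive session, the constraints mention only a few points. The logarithmic factor then applies only to those points.

**Corollary 5.** *If $T$ and $T^*$ satisfy a nonempty set $C$ that mentions $k$ points, then $d_C(T,T^*)\le\frac23k\log k+n-k$.*

*Proof.* Let $Y$ be the set of mentioned points. Whether a tree $S$ satisfies $C$ depends only on $S|_Y$. A move of $S|_Y$ that regrafts $P$ above $G$ is induced by one move of $S$: prune $[P]_S$, and regraft it above the smallest remaining cluster containing $G$.

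Use Theorem 1(a) in this way to make $S|_Y=T^*|_Y$. Then take each remaining leaf $x$ in turn, regraft it so that the trees agree on $Y\cup\{x\}$, and add it to $Y$. ∎

### 3.3 Incorporating divergence times

The sampler of Vikram and Dasgupta runs on Dirichlet diffusion trees (Neal, 2003), whose nodes carry times. In a *timed tree*, the root hangs from a stem that starts at time 0, the leaves have time 1, and times increase strictly down every path. A *timed move* is an SPR move that keeps the times of all surviving nodes and gives the new node a time consistent with this order.

Some SPR moves cannot be timed, because the chosen edge may begin later than the pruned subtree does. Short paths exist nonetheless.

**Corollary 6.** *Any timed tree $T$ can be turned into any timed tree $T^*$, times included, by at most $2W(T^*)\le n\log n$ timed moves that destroy no triplet of $T^*$.*

*Proof.* Use the first strategy of Lemma 4 throughout. All of its joins have $K_2\subseteq A$. If $A_1=K_1$, a lift or such a join changes nothing and can be skipped. Otherwise the upper end of the receiving edge is a proper ancestor of $A_1$ that survives the pruning, or is the top of the stem. Any time slightly later than that end is allowed. So we reach the topology of $T^*$ in at most $2W(T^*)-(n-1)$ timed moves.

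A node can be retimed by pruning one of its children and regrafting it in place. First give their target times to the nodes that must become earlier, working from the top down. Then do the same for the nodes that must become later, working from the bottom up. Each step keeps the times ordered, and there are at most $n-1$ steps.

Finally, $2p\le h(p)$ on $[0,\frac12]$, so the telescoping sum above gives $2W(T^*)\le n\log n$. ∎

The lower bounds below also apply to timed moves, since forgetting the times leaves an ordinary constrained path.

## 4 Ruling out shortcuts

Fix $T$ and $T^*$. Call a tree *admissible* if it satisfies $\Delta(T)\cap\Delta(T^*)$.

### 4.1 Grids

Let $U$ be a cluster of $T$ with children $U_0,U_1$, and let $V$ be a cluster of $T^*$ with children $V_0,V_1$. The pair $(U,V)$ is a *grid* if all four *cells* $U_i\cap V_j$ are nonempty. Let $\chi(T,T^*)$ be the number of grids.

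The cells partition $Z=U\cap V$. The sets $U_i\cap V$ are the *rows*, and the sets $U\cap V_j$ are the *columns*. Two cells are *opposite* if they share neither a row nor a column. Note that
$$Y\subseteq Z\text{ meets both rows and both columns}\quad\Longrightarrow\quad U=[Y]_T,\ \ V=[Y]_{T^*}.\tag{2}$$

The tree $T$ splits $Z$ into rows, while $T^*$ splits it into columns. To track the passage from one to the other, define the *sign* of the grid in an admissible tree $S$ by
$$\sigma_S(U,V)=\begin{cases}+1&\text{if }H\cap Z\text{ is a row for some cluster }H\text{ of }S,\\-1&\text{if }H\cap Z\text{ is a column for some cluster }H\text{ of }S,\\0&\text{otherwise.}\end{cases}$$
A row and a column overlap without being nested, so the first two cases exclude each other.

**Lemma 7.** *If admissible trees $S$ and $S'$ differ by one SPR move, then*
$$\sum_{\text{grids}}\sigma_S(U,V)-\sum_{\text{grids}}\sigma_{S'}(U,V)\le5.$$

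The proof is in Appendix A. It first shows that a sign can fall only if the pruned subtree lies inside the grid. Among the grids whose sign falls, at most two have a whole cell in the pruned subtree. There is at most one other, and its sign falls by only one.

The lemma gives a lower bound for every pair of trees.

**Theorem 8.** *For all $T$ and $T^*$, we have $d(T,T^*)\ge\frac25\chi(T,T^*)$.*

*Proof.* Every grid has sign $+1$ in $T$ and $-1$ in $T^*$. The sum of the signs must fall by $2\chi(T,T^*)$, and each move lowers it by at most 5. ∎

### 4.2 A distant pair

*Proof of Theorem 1(b).* Suppose first that $n=2^k$ and $X=\{0,1\}^k$. Let the clusters of $T$ be the sets of strings with a given prefix, and those of $T^*$ the sets with a given suffix.

A prefix of length $i$ and a suffix of length $j$ form a grid whenever $i+j\le k-2$, because the two trees next split on distinct free coordinates. Hence
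$$\chi(T,T^*)\ge\sum_{s=0}^{k-2}(s+1)2^s=\tfrac12n\log n-n+1.$$

For general $n$, write $n=\sum_i n_i$ as a sum of distinct powers of two. Use the construction on blocks of sizes $n_i$, and combine the blocks in any way that keeps each block a cluster of both trees. If $2^k$ is the largest block, then
$$\sum_i n_i(k-\log n_i)\le2^k\sum_{j\ge0}j2^{-j}\le2n.$$
Since $k>\log n-1$, we get $\sum_i n_i\log n_i\ge n\log n-3n$. Therefore $\chi(T,T^*)\ge\frac12n\log n-\frac52n$, and Theorem 8 completes the proof. ∎

### 4.3 Random starting trees

Grids are not peculiar to bit reversal. A random tree forms many of them with any target of large weight.

*Proof of Theorem 1(c).* Fix a cluster $V$ of $T^*$ with children $V_0,V_1$. Mark the nodes of $T$ that meet both $V_0$ and $V_1$. The marked nodes form a subtree containing the root, and $(U,V)$ is a grid exactly when both children of $U$ are marked. The number of such $U$ is one less than the number of minimal marked nodes.

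Every two-point cluster $\{a,b\}$ of $T|_V$ with $a\in V_0$ and $b\in V_1$ gives a different minimal marked node, namely $[\{a,b\}]_T$.

A leaf can be added to any tree on $N$ points in $2N-1$ ways. It follows that there are $(2N-3)!!$ trees on $N$ points, that $T|_V$ is uniform, and that a given pair is a cluster of $T|_V$ with probability $1/(2|V|-3)$. So the expected number of grids involving $V$ is at least
$$\frac{|V_0||V_1|}{2|V|-3}-1\ \ge\ \frac14\min\{|V_0|,|V_1|\}-1.$$
Summing over $V$ and applying Theorem 8 gives
$$\mathbb E\,d(T,T^*)\ge\tfrac1{10}W(T^*)-\tfrac25n.\tag{3}$$

A tree admits at most $(2n)^2$ moves, including trivial ones. Thus at most $(2n)^{2n/3}$ trees lie within $n/3$ moves of $T^*$. This is a vanishing fraction of $(2n-3)!!\ge(n-1)!$. For all sufficiently large $n$, and for every $T^*$, we therefore have
$$\mathbb E\,d(T,T^*)\ge n/4.\tag{4}$$
Adding 10 times (3) to 16 times (4) gives $26\,\mathbb E\,d(T,T^*)\ge W(T^*)$. ∎

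## 5 Future Work

The order of the worst-case diameter is settled, but the constants $\frac15$ and $\frac23$ do not match. Our lower bounds also use all the triplets that two trees share. We do not know whether $O(n)$ constraints can force a superlinear diameter.

## A Proof Details

Fix a grid $(U,V)$, with $Z=U\cap V$, and an admissible tree $S$. The clusters of $S$ that contain at least three cells intersect pairwise, so they form a chain. Call the smallest of them the *core* of the grid in $S$.

**Lemma 9.** *Let $K$ be the core and $\sigma$ the sign of the grid in $S$.*

*(i) A cluster of $S$ that meets two opposite cells contains both.*

*(ii) A cluster of $S$ that contains a row either meets $Z$ in exactly that row or contains three cells. The same holds for columns.*

*(iii) $\sigma=+1$ if and only if a proper subcluster of $K$ contains a row. Likewise, $\sigma=-1$ if and only if a proper subcluster of $K$ contains a column.*

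*(iv) If $\sigma\neq+1$, then $K\subseteq V$. If $\sigma\ne-1$, then $K\subseteq U$.*

*Proof.* (i) Let $Q=U_i\cap V_j$. By Lemma 2, $[Q]_S\subseteq U_i\cup V_j$, so $[Q]_S$ misses the opposite cell. A cluster meeting both cells meets $[Q]_S$ and is not contained in it. It therefore contains $Q$, and by symmetry the opposite cell too.

(ii) Each cell outside a row is opposite to a cell in that row, and likewise for columns. Apply (i).

(iii) A proper subcluster of $K$ does not contain three cells. If it contains a row, then $\sigma=+1$ by (ii). Conversely, a cluster whose intersection with $Z$ is a row meets $K$ and does not contain $K$, so it is a proper subcluster. Columns are treated in the same way.

(iv) Suppose $z\in K\setminus V$, and choose $i$ with $z\notin U_i$. By Lemma 2, the cluster $[U_i\cap V]_S$ misses $z$. It meets $K$, because any three cells include one from each row. It is therefore a proper subcluster of $K$ containing a row, and $\sigma=+1$. The second statement is symmetric. ∎

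**Lemma 7 (restated).** *An SPR move between admissible trees $S$ and $S'$ lowers the sum of the signs by at most 5.*

*Proof.* Let $P$ be the pruned cluster, and let $R=S|_{X\setminus P}=S'|_{X\setminus P}$. Let $G$ and $G'$ be the siblings of $P$ in $S$ and $S'$. The clusters of both trees are described by (1).

Say that a grid *falls* if $\sigma_S>\sigma_{S'}$. Consider a falling grid $(U,V)$, with cores $K$ in $S$ and $K'$ in $S'$. Since $\sigma_S\ne-1$ and $\sigma_{S'}\ne+1$, Lemma 9(iv) gives
$$K\subseteq U,\qquad K'\subseteq V.\tag{5}$$
Exchanging $S$ with $S'$, and at the same time $T$ with $T^*$, takes falling grids to falling grids. We use this symmetry in Steps 2 and 4.

**Step 1: $P$ meets $Z$, but contains no row or column.**

If $P$ misses $Z$, then $S|_Z=S'|_Z$ and the signs agree. Suppose $P$ contains a row or column. If $P\cap Z$ equals that row or column, the signs agree because $P$ is a cluster of both trees. Otherwise $P$ contains three cells, by Lemma 9(ii). Both cores then lie within $P$, where the trees coincide, and the signs agree by Lemma 9(iii).

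In particular, $P$ does not contain three cells. So each of $K$ and $K'$ either strictly contains $P$ or is disjoint from it.

**Step 2: some $L\in\{K,K'\}$ satisfies $P\subsetneq L\subseteq Z$. Moreover, if $P$ contains no cell, then $P\subseteq K\cap K'$.**

Suppose first that both cores contain $P$. Then $K\setminus P$ and $K'\setminus P$ are clusters of $R$. If they were disjoint, $P=K\cap K'$ would contain two cells, and these would be opposite by Step 1. Then $P\cap Z$ would overlap every row and column without being nested with it, so both signs would be 0. Hence $K\setminus P$ and $K'\setminus P$ intersect, and $K,K'$ are nested. By (5), the smaller one lies in $Z$.

Otherwise, by symmetry, assume $P\cap K=\emptyset$. We show that $P$ contains a cell and that $L=K'$ works.

Here $K$ is a cluster of $R$. If it did not strictly contain $G'$, its subtree would appear unchanged in $S'$. We would then have $K'=K$, and the signs would agree by Lemma 9(iii). So $G'\subsetneq K$. By (1), $K\cup P$ is a cluster of $S'$, and
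$$\text{every cluster of }S'\text{ contained in }K\text{ is a proper subcluster of }K\text{ in }S.\tag{6}$$

Since $P$ meets $Z$, some cell $Q$ meets $P$. The core $K$ contains the other three cells, and it misses $Q$ by Lemma 9(i). The same fact, applied to $K\cup P$ in $S'$, gives $Q\subseteq P$.

Next, $K'\subseteq K\cup P$, because $K\cup P$ contains three cells. By (6) and the minimality of $K$, we have $K'\not\subseteq K$. So $K'$ meets $P$, and therefore $P\subsetneq K'$.

Finally, suppose there is a point $y\in P\setminus U$. Choose $j$ with $y\notin V_j$, and put $H=[U\cap V_j]_{S'}$. The cluster $H$ meets $K$, and it misses $y$ by Lemma 2. So $H\subseteq K\cup P$. It neither contains $P$ nor lies within $P$, so it is disjoint from $P$. By (6), $H$ is a proper subcluster of $K$ in $S$. It contains a column, so $\sigma_S=-1$, a contradiction.

Thus $P\subseteq U$, and $K'\subseteq K\cup P\subseteq U$. Together with (5), this gives $K'\subseteq Z$.

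**Step 3: at most two falling grids have a cell contained in $P$.**

If there were three, two of them would have their clusters from Step 2 in the same tree. Call these grids $(U,V)$ and $(\tilde U,\tilde V)$, and their clusters $L$ and $\tilde L$. Both clusters contain $P$, so they are nested, say $\tilde L\subseteq L\subseteq U\cap V$.

By (2), $\tilde U=[\tilde L]_T\subseteq U$ and $\tilde V=[\tilde L]_{T^*}\subseteq V$. The grids are distinct, so one of these inclusions is strict.

Suppose $\tilde U\subsetneq U$. Then $\tilde U$ lies in a child of $U$, and each child of $\tilde V$ lies in a child of $V$. So each column of $(\tilde U,\tilde V)$ lies within a single cell of $(U,V)$. Let $Q$ be a cell of $(U,V)$ contained in $P$. Since $Q\subseteq P\subseteq\tilde U\cap\tilde V$, it meets a column of $(\tilde U,\tilde V)$, and hence contains that column. This contradicts Step 1 for $(\tilde U,\tilde V)$.

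If instead $\tilde V\subsetneq V$, the same argument applies with rows.

**Step 4: at most one falling grid has no cell contained in $P$, and its sign falls by exactly one.**

Consider such a grid. Suppose $\sigma_S=+1$ and $\sigma_{S'}=-1$, with witnessing clusters $H$ and $H'$. Every cell has a point outside $P$, so $H\setminus P$ and $H'\setminus P$ overlap without being nested. This is impossible, as both are clusters of $R$.

The sign therefore falls by one. By symmetry, assume $\sigma_S=+1$ and $\sigma_{S'}=0$. Let $H$ be a cluster of $S$ whose intersection with $Z$ is a row. Lemma 9(iv) gives $K'\subseteq Z$, and Step 2 gives $P\subseteq K\cap K'$.

We claim that $K'$ is also a cluster of $S$. The set $J=K'\setminus P$ is a cluster of $R$, so by (1) at least one of $J$ and $K'$ is a cluster of $S$. Suppose $J$ is. It meets three cells, and hence both rows. So it meets $H$ without being contained in $H$, which forces $H\subseteq J$. By Lemma 9(ii), $J$ contains three cells. Then $K\subseteq J$, contradicting $P\subseteq K$. This proves the claim.

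Let $M$ be the smallest common cluster of $S$ and $S'$ that strictly contains $P$. By the claim, $M\subseteq K'\subseteq Z$. The set $M\setminus P$ contains both $G$ and $G'$. So by (1), every cluster of $S$ that contains $M$ or is disjoint from $M$ is also a cluster of $S'$.

Since $\sigma_{S'}=0$, the set $H$ is not a cluster of $S'$. Therefore $H\subsetneq M\subseteq Z$. Thus $M$ strictly contains a row, and so it meets both rows and both columns. By (2),
$$(U,V)=([M]_T,[M]_{T^*}).$$
The definition of $M$ is symmetric in $S$ and $S'$ and does not involve the grid. Hence there is at most one such grid.

The grids of Step 3 lower the sum by at most 2 each, and the grid of Step 4 lowers it by 1. No other sign falls, so the total decrease is at most 5. ∎
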